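\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\NSI}{\textsc{NC-Impute}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Matrix Completion with Concave Spectral Penalties:\\ An Elementary Convergence Proof for \NSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit \NSI, the algorithm of \citet{MSW} for matrix completion with a concave penalty on the singular values. Its convergence guarantee has four parts: a finite time rate to a first order stationary point, stabilization of the rank, stabilization of the singular subspaces, and the existence of stationary limit points. We prove all four, with the original constants, starting from one expansion of the squared distance between two matrices. The proof uses no trace inequality, no convexity or subdifferential theory of spectral functions, and no subspace perturbation theorem. It also removes the assumption that the penalty has a bounded derivative. Separately, we give a short derivation of the limiting degrees of freedom of the MC+ spectral thresholding operator.
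\end{abstract}

\section{Introduction}\label{sec1}

In matrix completion, one observes the entries $Y_{ij}$, $(i,j)\in\Omega$, of a real $m\times n$ matrix and looks for a low-rank matrix that fits them. \citet{MSW}, referred to below as MSW, study the problem
\begin{equation}\label{problem}
\min_X\; f(X):=\frac12\|\PO(X-Y)\|_F^2+R(X),\qquad R(X):=\sum_i P(\sigma_i(X)),
\end{equation}
where $\PO$ sets the unobserved entries to zero and $P$ is a concave penalty. Examples are the nuclear norm, the rank, and the $\ell_\gamma$, SCAD, MC+ and log penalties. Their algorithm \NSI\ extends \textsc{Soft-Impute} \citep{MHT}: it alternately fills in the missing entries and thresholds the singular values. The main theoretical result of MSW is the convergence guarantee formed by their Propositions 7, 8, 10 and 11, which we collect as Theorem~\ref{main}.

The original proof draws on four results from matrix analysis. The Wielandt--Hoffman inequality for singular values gives the thresholding formula and rank stabilization. The convexity theorem for spectral functions \citep{Lewis} gives the constant in the rate. The $\sin\Theta$ theorem \citep{Wedin} gives subspace stabilization. Finally, the subdifferential formula for spectral functions \citep{Lewis} supplies the optimality equations from which limit points are analyzed; here $P$ is assumed to have a bounded derivative.

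Related analyses use similar tools. \citet{Lu} derive the thresholding formula from von Neumann's trace inequality and the monotonicity of the scalar thresholding rule. \citet{Wen} prove rank stabilization for step sizes below one, and convergence of the whole sequence under an additional Kurdyka--{\L}ojasiewicz assumption. The recent analysis of a weakly convex spectral penalty by \citet{Yang} uses von Neumann's inequality, the spectral convexity theorem and the limiting subdifferential. There is also the generic majorization argument, which only compares the values of a surrogate at two consecutive iterates. It is very short, but it gives a weaker rate than MSW, with the constant $\nu$ of \eqref{constants} replaced by zero.

Our ingredients have classical sources. The doubly stochastic weights in Lemma~\ref{identity} go back to \citet{HW} and \citet{Mirsky}. Averaging a scalar inequality against such weights is the idea behind the generalized Klein inequality \citep[see][]{Tropp} and the Lipschitz bound of \citet{Kittaneh}. The closest precedent we know is the expansion that \citet{ACP} obtain from Birkhoff's theorem to bound Lipschitz constants of singular value maps. Lemma~\ref{convex} is a standard fact, which \citet{Bayram} uses to show that fixed points of iterative thresholding minimize a convex objective. Telescoping a descent inequality and passing to the limit in a surrogate are standard for majorization methods \citep{RHL}. Our contribution is to show that these elementary steps suffice for the entire guarantee.

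\subsection{Contributions and Outline}

The simplifications are the following.
\begin{itemize}
\item One computation, display~\eqref{average}, proves both the thresholding formula and the quadratic growth that determines the rate. We never show that a spectral function is convex, or that thresholding preserves the order of the singular values.
\item Rank and subspace stabilization each follow from the same weights in one more line.
\item We treat limit points by comparing objective values, without optimality equations. Hence $P$ need not be differentiable, or even continuous at zero.
\end{itemize}
The only facts about singular values that the convergence proof assumes are the existence of the SVD and their continuity.

Section~\ref{sec2} treats the thresholding operator, Section~\ref{sec3} states and proves the convergence theorem, and Section~\ref{sec4} concludes. Section~\ref{secdf} and the Appendix concern degrees of freedom and are not needed for the convergence theorem.

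\paragraph{Notation:} We write $A'$ for the transpose, $\PO^\perp(A)=A-\PO(A)$, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values, continued by zeros. As in MSW, $P$ is concave on $[0,\infty)$ and bounded below. It is therefore nondecreasing, and we normalize $P(0)=0$. It is continuous on $(0,\infty)$ and minimal at $0$, so $P$ and $f$ are nonnegative and lower semicontinuous. Let $\phi_P\le0$ be the largest $\phi$ for which $P(x)-\phi x^2/2$ is convex on $[0,\infty)$, with $\phi_P=-\infty$ if there is none.\footnote{For $P$ continuous at $0$ and differentiable on $(0,\infty)$, this is the infimum of the difference quotients of $P'$, which is the definition in MSW. That formula presupposes continuity at $0$. For the rank penalty $P(x)=\mathbf 1(x>0)$ it would give $0$, and the descent inequality would fail for $m=n=1$, observed $Y=2$, $X_1=0$ and $\ell=0$.} The algorithm has a parameter $\ell\ge0$, and we put
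\begin{equation}\label{constants}
L:=1+\ell,\qquad \nu:=\max\{L+\phi_P,\,0\}\in[0,L].
\end{equation}
Our $\nu$ is the $\nu^\dagger(\ell)$ of MSW.

\section{Spectral Thresholding by Averaging}\label{sec2}

We start with the expansion that drives the paper.

\begin{lemma}\label{identity}
Let $(u_i),(v_i),(\tilde u_j),(\tilde v_j)$ be orthonormal bases of $\mathbb R^d$. Put
\[
\xi_{ij}=u_i'\tilde u_j,\qquad \eta_{ij}=v_i'\tilde v_j,\qquad
w_{ij}=\tfrac12(\xi_{ij}^2+\eta_{ij}^2),\qquad c_{ij}=(\xi_{ij}-\eta_{ij})^2 .
\]
Every row and every column of $(w_{ij})$ sums to one. For all $A=\sum_i a_iu_iv_i'$ and $B=\sum_j b_j\tilde u_j\tilde v_j'$,
\begin{equation}\label{expand}
\|A-B\|_F^2=\sum_{i,j}w_{ij}(a_i-b_j)^2+\sum_{i,j}c_{ij}\,a_ib_j .
\end{equation}
\end{lemma}
\begin{proof}
The matrices $(\xi_{ij})$ and $(\eta_{ij})$ are orthogonal, which gives the row and column sums. Hence
$\|A-B\|_F^2=\sum_{i,j}w_{ij}(a_i^2+b_j^2)-2\sum_{i,j}\xi_{ij}\eta_{ij}a_ib_j$. Substitute $2\xi_{ij}\eta_{ij}=2w_{ij}-c_{ij}$.
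\end{proof}

To apply the lemma to SVDs of $m\times n$ matrices, we pad the matrices with zeros to order $d=\max\{m,n\}$ and complete their singular vectors to bases. This changes neither distances, nor nonzero singular values, nor angles between singular subspaces. For SVDs, the last sum in \eqref{expand} is nonnegative.

We also use the following fact twice.

\begin{lemma}\label{convex}
Let $h$ be convex on a convex set $\mathcal C$, and let $x_0\in\mathcal C$. If there is a constant $C$ with $h(x_0)\le h(x)+C\|x-x_0\|_2^2$ for all $x\in\mathcal C$, then $x_0$ minimizes $h$ on $\mathcal C$.
\end{lemma}
\begin{proof}
For $0<t\le1$, the hypothesis at $x_0+t(x-x_0)$ and convexity give $h(x_0)\le h(x)+Ct\|x-x_0\|_2^2$. Let $t\to0$.
\end{proof}

\subsection{Optimality and Quadratic Growth}

Fix a matrix with SVD $Z=\sum_j z_j\tilde u_j\tilde v_j'$, and consider the matrix and scalar objectives
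\[
g(X):=\frac L2\|X-Z\|_F^2+R(X),\qquad g_j(x):=\frac L2(x-z_j)^2+P(x)\quad(x\ge0).
\]
Each $g_j$ is lower semicontinuous and is strictly increasing on $[z_j,\infty)$. So it has a minimizer, and all its minimizers lie in $[0,z_j]$.

\begin{proposition}\label{growth}
Let $s_j$ be any minimizer of $g_j$, and let $S=\sum_j s_j\tilde u_j\tilde v_j'$. Then
\begin{equation}\label{qg}
g(X)\ge g(S)+\frac\nu2\|X-S\|_F^2\qquad\text{for all }X .
\end{equation}
In particular, $S$ minimizes $g$. Inequality \eqref{qg} also holds with any other minimizer of $g$ in place of $S$.
\end{proposition}
\begin{proof}
The function $h_j(x):=g_j(x)-\frac\nu2(x-s_j)^2$ is minimized on $[0,\infty)$ at $s_j$. For $\nu=0$ this is the definition of $s_j$. For $\nu>0$ we have $L-\nu=-\phi_P$, so $h_j$ is convex and Lemma~\ref{convex} applies with $C=\nu/2$.

Take an SVD $X=\sum_i x_iu_iv_i'$. The pairs $(X,Z)$ and $(X,S)$ have the same weights in Lemma~\ref{identity}, and $R(X)=\sum_{i,j}w_{ij}P(x_i)$. Since $Lz_j\ge\nu s_j$, we get
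\begin{equation}\label{average}
g(X)-\frac\nu2\|X-S\|_F^2
=\sum_{i,j}w_{ij}\,h_j(x_i)+\frac12\sum_{i,j}c_{ij}\,x_i\,(Lz_j-\nu s_j)
\;\ge\;\sum_j h_j(s_j)=g(S).
\end{equation}
For the last assertion, if $\nu>0$ then \eqref{qg} shows that $S$ is the only minimizer, and if $\nu=0$ then \eqref{qg} just expresses minimality.
\end{proof}

\begin{remark}
Let $S_1,S_2$ correspond to $Z_1,Z_2$. Adding the two instances of \eqref{qg} gives $\nu\|S_1-S_2\|_F^2\le L\langle Z_1-Z_2,S_1-S_2\rangle$. So for $\nu>0$ the map $Z\mapsto S$ is $L/\nu$-Lipschitz. The case $\ell=0$ is Proposition~3 of MSW.
\end{remark}

\subsection{Degrees of Freedom under the Null Model}\label{secdf}

MSW calibrate their tuning parameters by the degrees of freedom $\mathit{df}=\sum_{i,j}\mathrm{Cov}(S(Z)_{ij},Z_{ij})$, where the $Z_{ij}$ are iid $N(0,1)$ and $S$ is the MC+ thresholding operator with $\ell=0$, $\lambda\ge0$ and fixed $\gamma>1$. This operator multiplies a singular value $\sigma>0$ by $G_\lambda(\sigma^2)$, where
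\[
G_\zeta(t):=\min\Big\{1,\ \frac{\gamma}{\gamma-1}\Big(1-\frac{\zeta}{\sqrt t}\Big)_+\Big\}.
\]

\begin{proposition}\label{dfprop}
Let $m\ge n\to\infty$, with $n/m\to\alpha\in(0,1]$ and $\lambda/\sqrt m\to\zeta\in[0,\infty]$. Let $T_1,T_2$ be independent Marchenko--Pastur variables with parameter $\alpha$. Then
\begin{equation}\label{dflimit}
\frac{\mathit{df}}{mn}\longrightarrow \E\,T_1G_\zeta(T_1)
=(1-\alpha)\,\E\,G_\zeta(T_1)+\alpha\,\E\,\frac{T_1G_\zeta(T_1)-T_2G_\zeta(T_2)}{T_1-T_2}.
\end{equation}
The limit is $1$ for $\zeta=0$ and $0$ for $\zeta=\infty$.
\end{proposition}

The last expression is the one in Proposition~5 of MSW, where it is derived from Stein's lemma and a divergence formula for spectral maps. The proof in Section~\ref{appendix} needs neither, because the single integral comes directly from the definition of $\mathit{df}$.

\section{The \NSI\ Iteration}\label{sec3}

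For a matrix $W$, define the surrogate
\[
F(X;W):=f(X)+D(X-W),\qquad D(E):=\frac12\|\PO^\perp(E)\|_F^2+\frac\ell2\|E\|_F^2 .
\]
Starting from any $X_1$, \NSI\ chooses
\begin{equation}\label{update}
X_{k+1}\in\argmin_X F(X;X_k).
\end{equation}
Completing the square shows that, up to an additive constant, $F(\cdot\,;X_k)$ is the function $g$ of Section~\ref{sec2} with $Z=X_k+\PO(Y-X_k)/L$. So an update exists, and Proposition~\ref{growth} computes one by thresholding. Progress is measured by
\[
\Delta(W;W^+):=\frac{\nu+\ell}2\|W^+-W\|_F^2+\frac12\|\PO^\perp(W^+-W)\|_F^2,\qquad \Delta_k:=\Delta(X_k;X_{k+1}).
\]

\begin{mydef}
A matrix $W$ is a \emph{first order stationary point} if $\Delta(W;W^+)=0$ for some minimizer $W^+$ of $F(\cdot\,;W)$. It is a \emph{fixed point} if one can take $W^+=W$.
\end{mydef}

The first notion is that of MSW; see Remark~\ref{ties} concerning ties. A fixed point $W$ satisfies
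\begin{equation}\label{prox}
f(W)\le f(X)+\frac L2\|X-W\|_F^2\qquad\text{for all }X,
\end{equation}
so it is also stationary in the usual sense that zero is a Fr\'echet subgradient of $f$ at $W$.

\subsection{Convergence Analysis}

Given SVDs of $A$ and $B$, let $\rho_p(A,B)$ be the largest sine of a canonical angle between their top $p$ left singular subspaces, or between their top $p$ right singular subspaces.

\begin{theorem}\label{main}
Let $\ell\ge0$, and let $(X_k)$ satisfy \eqref{update}.
\begin{enumerate}
\item[(i)] We have $f(X_k)-f(X_{k+1})\ge\Delta_k$. The values $f(X_k)$ decrease to a limit $\hat f$, and for every $K\ge1$,
\[
\min_{1\le k\le K}\Delta_k\le\frac{f(X_1)-\hat f}{K}.
\]
\item[(ii)] Let $\nu+\ell>0$. Suppose that the updates are computed as in Proposition~\ref{growth}, by a scalar rule whose nonzero values are at least $\lambda_S>0$. Then $\rnk(X_k)$ is eventually constant.
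\item[(iii)] Let $\nu+\ell>0$ and $1\le p\le\min\{m,n\}$, and put\footnote{MSW print this gap with the opposite sign. That is a misprint: their proof uses the sign given here, and the printed quantity is at most $\|X_{k+1}-X_k\|_F$, which tends to zero.} $\delta_{k,p}=\sigma_p(X_{k+1})-\sigma_{p+1}(X_k)$. If $\liminf_k\delta_{k,p}>0$, then $\rho_p(X_k,X_{k+1})\to0$.
\item[(iv)] Every limit point of $(X_k)$ is a fixed point, and hence a first order stationary point. Moreover, let $X_k=U_k\diag(\bs_k)V_k'$ be rank-reduced SVDs, and suppose that $(U_{n_k},V_{n_k})\to(\bar U,\bar V)$ along a subsequence. Denote the columns of $\bar U,\bar V$ by $\bar u_i,\bar v_i$, $1\le i\le r$, and let $\bar\Theta$ be the matrix with columns $\vect\PO(\bar u_i\bar v_i')$.
\begin{enumerate}
\item[(a)] If $\rnk(\bar\Theta)=r$, then $(X_{n_k})$ is bounded, and so has a stationary limit point.
\item[(b)] If $\lambda_{\min}(\bar\Theta'\bar\Theta)+\phi_P>0$, then $\bs_{n_k}$ converges to some $\bar\bs$, and $X_{n_k}$ converges to the stationary point $\bar U\diag(\bar\bs)\bar V'$.
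\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part (i)]
Inequality \eqref{qg}, with $X=X_k$ and the minimizer $X_{k+1}$, reads
\[
f(X_k)=F(X_k;X_k)\ge F(X_{k+1};X_k)+\frac\nu2\|X_{k+1}-X_k\|_F^2=f(X_{k+1})+\Delta_k .
\]
Since $f\ge0$, the limit $\hat f$ exists. Summing gives $\sum_k\Delta_k\le f(X_1)-\hat f$, which implies the rate.
\end{proof}

In particular, $\|X_{k+1}-X_k\|_F\to0$ when $\nu+\ell>0$. For the next two parts, let $a_i=\sigma_i(X_k)$ and $b_j=\sigma_j(X_{k+1})$. Dropping the last sum in \eqref{expand} gives
\begin{equation}\label{weak}
\sum_{i,j}w_{ij}(a_i-b_j)^2\le\|X_{k+1}-X_k\|_F^2 .
\end{equation}

\subsubsection{Stabilization of the Rank}

\begin{proof}[Proof of Part (ii)]
Let $k\ge2$. If exactly one of $a_i,b_j$ is zero, then $|a_i-b_j|\ge\lambda_S$. So by \eqref{weak},
\[
|\rnk(X_k)-\rnk(X_{k+1})|
=\Big|\sum_{i,j}w_{ij}\big(\mathbf 1(a_i>0)-\mathbf 1(b_j>0)\big)\Big|
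\le\frac{\|X_{k+1}-X_k\|_F^2}{\lambda_S^2}\longrightarrow0 .
\]
The left side is an integer, so it is eventually zero.
\end{proof}

\subsubsection{Stabilization of the Subspaces}

\begin{proof}[Proof of Part (iii)]
By the definition of canonical angles, $\rho_p(X_k,X_{k+1})$ is the larger of the spectral norms of the blocks $(\xi_{ij})_{i>p\ge j}$ and $(\eta_{ij})_{i>p\ge j}$. For these indices $b_j-a_i\ge\delta_{k,p}$, which is positive for large $k$. Bounding spectral norms by Frobenius norms and using \eqref{weak},
\[
\rho_p(X_k,X_{k+1})^2\le2\sum_{i>p\ge j}w_{ij}\le\frac{2\|X_{k+1}-X_k\|_F^2}{\delta_{k,p}^2}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsubsection{Limit Points}

\begin{proof}[Proof of Part (iv)]
For all $X$ and $k$ we have $\hat f\le f(X_{k+1})\le F(X_{k+1};X_k)\le F(X;X_k)$. Suppose that $X_k\to\bar X$ along a subsequence. Since $f$ is lower semicontinuous and $D$ is continuous,
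\[
F(\bar X;\bar X)=f(\bar X)\le\hat f\le F(X;\bar X)\qquad\text{for all }X .
\]
Thus $\bar X$ is a fixed point.

(a) Form $\Theta_k$ from $(U_k,V_k)$ as $\bar\Theta$ is formed from $(\bar U,\bar V)$. Then
\[
\|\Theta_k\bs_k\|_2=\|\PO(X_k)\|_F\le\|\PO(Y)\|_F+\sqrt{2f(X_1)} .
\]
The matrices $\Theta_{n_k}$ converge to $\bar\Theta$, which has full column rank. So there is $\kappa>0$ with $\|\Theta_{n_k}\bs_{n_k}\|_2\ge\kappa\|\bs_{n_k}\|_2$ for large $k$. Hence $\|X_{n_k}\|_F=\|\bs_{n_k}\|_2$ is bounded.

(b) Since $\phi_P\le0$, the hypothesis of (a) holds, and $(\bs_{n_k})$ is bounded. On $[0,\infty)^r$ consider
\[
h(\bs):=f\big(\bar U\diag(\bs)\bar V'\big)
=\Big[\frac12\|\bar\Theta\bs-\vect\PO(Y)\|_2^2+\frac{\phi_P}2\|\bs\|_2^2\Big]+\sum_{i=1}^r\Big[P(\sigma_i)-\frac{\phi_P}2\sigma_i^2\Big].
\]
The first bracket is strictly convex by hypothesis and the others are convex, so $h$ is strictly convex. If $\bar\bs$ is a limit point of $(\bs_{n_k})$, then $\bar U\diag(\bar\bs)\bar V'$ is a limit point of $(X_k)$, and hence a fixed point. By \eqref{prox}, $h(\bar\bs)\le h(\bs)+\frac L2\|\bs-\bar\bs\|_2^2$ for all $\bs\in[0,\infty)^r$. By Lemma~\ref{convex}, $\bar\bs$ is the unique minimizer of $h$. The bounded sequence $(\bs_{n_k})$ therefore has only one limit point, and converges.
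\end{proof}

\begin{remark}
Part (i) also yields Proposition~6 of MSW. If $\nu+\ell>0$, it shows that the conditions $f(X_{k+1})=f(X_k)$, $\Delta_k=0$ and $X_{k+1}=X_k$ are equivalent. If $\nu=\ell=0$ and $\Delta_k=0$, then $F(\cdot\,;X_{k+1})=F(\cdot\,;X_k)$, so $X_{k+1}$ is a fixed point.
\end{remark}

\begin{remark}\label{ties}
The update is unique when $\nu>0$. When $\nu=0$, the definition of stationarity must refer to \emph{some} minimizer, as otherwise Part (iv) is false even for MC+. Take $m=n=1$, an observed entry $Y=1$, $\ell=1$ and $P(x)=1-(1-x)_+^2$. The sequence $X_k=1+2^{-k}$ satisfies \eqref{update} and tends to $1$, while every point of $[0,1]$ minimizes $F(\cdot\,;1)$.
\end{remark}

\section{Conclusions and Discussion}\label{sec4}

The weights in \eqref{expand} depend only on the singular vectors, and thresholding leaves those vectors unchanged. The matrix inequalities needed for \NSI\ are therefore averages of scalar inequalities, and the rest of the proof compares objective values. Two comments on scope are in order.
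\begin{itemize}
\item \emph{Penalties.} Part (iv)(a) now covers the $\ell_\gamma$ and rank penalties, which the bounded derivative assumption of MSW excluded.
\item \emph{The whole sequence.} As in MSW, Part (iv) concerns subsequences. We do not address convergence of the whole sequence, for which see \citet{Wen}.
\end{itemize}

\section{Appendix}\label{appendix}

\subsection{The Marchenko--Pastur Law}

We quote two textbook facts \citep[Chapter~3]{BS}. In the setting of Proposition~\ref{dfprop}, let $t_1,\dots,t_n$ be the eigenvalues of $Z'Z/m$. First, their empirical distribution converges weakly, almost surely, to the law of $T_1$, which has mean one and a density supported in $[0,4]$. Second, for $|z|>4$ the transform $M(z)=\E(T_1-z)^{-1}$ satisfies
\begin{equation}\label{stieltjes}
\alpha zM(z)^2+(z+\alpha-1)M(z)+1=0 .
\end{equation}

\subsection{Proof of Proposition~\ref{dfprop}}

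\begin{proof}
Put $H_\zeta(t)=tG_\zeta(t)$, with $H_\zeta(0)=0$. Since $\E Z=0$ and $S(Z)$ has the singular vectors of $Z$,
\[
\frac{\mathit{df}}{mn}=\frac{\E\langle S(Z),Z\rangle}{mn}=d_{m,n}\Big(\frac{\lambda}{\sqrt m}\Big),
\qquad\text{where}\quad d_{m,n}(\zeta):=\E\,\frac1n\sum_iH_\zeta(t_i).
\]
For fixed $\zeta<\infty$, the function $t-H_\zeta(t)$ is bounded and continuous, and $\E\frac1n\sum_it_i=1=\E T_1$. Hence $d_{m,n}(\zeta)\to d(\zeta):=\E H_\zeta(T_1)$. The functions $d_{m,n}$ are nonnegative and nonincreasing, while $d$ is continuous, equals $1$ at zero and vanishes on $[2,\infty)$. So the convergence is uniform on $[0,\infty)$. This gives the limit in \eqref{dflimit} for every $\zeta\in[0,\infty]$.

The equality in \eqref{dflimit} is the case $H=H_\zeta$ of the identity
\[
\E H(T_1)=(1-\alpha)\,\E\frac{H(T_1)}{T_1}+\alpha\,\E\frac{H(T_1)-H(T_2)}{T_1-T_2},
\]
which we prove for every Lipschitz $H$ on $[0,4]$ with $H(0)=0$. Write $\mu_k=\E T_1^k$. For $H(t)=t^{k+1}$ the identity says that $\mu_{k+1}=(1-\alpha)\mu_k+\alpha\sum_{j=0}^k\mu_j\mu_{k-j}$. This follows by taking the coefficient of $z^{-k-1}$ in \eqref{stieltjes}, since $M(z)=-\sum_k\mu_kz^{-k-1}$. For general $H$, the Bernstein polynomials of $H$ on $[0,4]$ vanish at zero, converge to $H$, and have Lipschitz constants no larger than that of $H$. Dominated convergence completes the proof.
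\end{proof}

\end{document}
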